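# A classification of discrete multivariate mean value theorems with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete mean value theorems replace continuity by a condition on the values of a function at neighbouring lattice points. In every dimension $n\ge2$ we classify all such pairwise conditions that are implied by direction preservation. Each has an index $k\in\{1,2,\dots,\infty\}$, the order of a homotopy class, and the mean value theorem holds if and only if $k\neq1$. If the condition distinguishes only finitely many types of vectors, the index is computable and determines the complexity of finding a zero point. The problem is PPAD-complete if $k=\infty$, and complete for the intersection of the classes $\mathrm{PPA}_p$ over the prime divisors $p$ of $k$ if $1<k<\infty$. This includes zero points that no degree argument detects. We also show that every finite index $k\geq 2$ occurs in sufficiently high dimension, and determine the complexity of zero point problems given by homotopy groups of spheres. For arbitrary pairwise conditions in dimension at least three, validity of the mean value theorem is undecidable.

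*Keywords:* Discrete set; Mean value theorem; Zero point; Path following; PPAD; Homotopy group

## 1. Introduction

The multivariate mean value theorem of Poincaré and Miranda gives a zero point of a continuous function on a box, provided that each component has opposite signs on the corresponding pair of facets. Models with indivisible goods or integral prices require such a theorem on the lattice $\mathbb Z^n$. Something must then take the place of continuity.

Iimura (2003) proposed *direction preservation*: no component has opposite signs at two points of one unit cube; see also Iimura et al. (2005). Yang (2009) weakened this to *locally gross direction preservation*. Talman and Yang (2009) weakened it to *positive maximum component sign preservation* and showed that the two weakenings are incomparable. In each case a simplicial algorithm finds a zero point by following a path (van der Laan et al., 2006, 2007; Talman and Yang, 2009). This raises two questions. Which weakenings of direction preservation give a mean value theorem? And can the zero point always be found by following a path?

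This paper answers both questions by one invariant. To any pairwise condition implied by direction preservation we attach an index $k$. The mean value theorem holds exactly when $k\ne1$ (Theorem 3.1). Our main result, Theorem 4.1, concerns conditions of finite type, such as that of Talman and Yang. If $k=\infty$, finding a zero point is complete for PPAD, the class of problems reducible to following a directed path. If $1<k<\infty$, it is complete for the class of problems solvable by counting modulo each prime divisor of $k$.

The closest complexity results concern particular lemmas. Papadimitriou (1994) and Chen and Deng (2009) proved PPAD-completeness for discrete Brouwer problems. Aisenberg et al. (2020) proved PPA-completeness for Tucker's lemma, and Filos-Ratsikas et al. (2021) treated its analogues modulo $k$. All these lemmas rest on a degree, that is, on homology. Our hardness proof is of the same kind as theirs.

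The new part is the upper bound when homology detects nothing, as for the Hopf map. Existence statements based on homotopy classes are known (Musin, 2016), and Theorem 3.1 is an elementary result in that spirit. We show that in a simply connected target any nonzero homotopy class can be turned into a path-following or counting argument. The proof passes through a polynomial identity of bounded degree. The link between such identities and search problems is due to Beame et al. (1998); see also Göös et al. (2022). That homotopy classes are separated by invariants of finite degree was shown by Podkorytov (2012). We need identities that remain valid for functions violating the condition, and whose terms can be counted efficiently.

Section 2 gives the basic concepts. Section 3 characterizes the valid conditions, and Section 4 determines their complexity. Section 5 contains three applications. Section 6 concludes.

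## 2. Basic concepts

Throughout, $n\ge2$ is fixed and $e(j)$ is the $j$th unit vector. For $l,u\in\mathbb Z^n$ with $l_j<u_j$ for all $j$, let $D=\{x\in\mathbb Z^n\mid l\le x\le u\}$, with convex hull $Co(D)$. Two lattice points are *cell-connected* if their distance in the maximum norm is at most one. A triangulation is *integral* if the vertices of each simplex are cell-connected lattice points. The simplices of the *K-triangulation* are the chains $x^0\le\dots\le x^q$ of lattice points with $x^q-x^0\in\{0,1\}^n$.

The boundary condition on $f:D\to\mathbb R^n$ is
$$f_j(x)\le0\ \text{ if }x_j=l_j,\qquad f_j(x)\ge0\ \text{ if }x_j=u_j. \tag{2.1}$$

**Definition 2.1.** A *rule* is a reflexive and symmetric relation $\sim$ on $\mathbb R^n\setminus\{0\}$. A function $f$ *obeys* it if $f(x)\sim f(y)$ for all cell-connected $x,y$ with nonzero values. The rule is

- *valid* if, on every box, each function that obeys it and satisfies (2.1) has a zero point;
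- *admissible* if $v\sim w$ whenever $v_jw_j\ge0$ for all $j$;
- *of finite type* if $\mathbb R^n\setminus\{0\}$ is partitioned into finitely many *types*, each with a constant sign vector, such that $v\sim w$ depends only on the types of $v$ and $w$.

Direction preservation is the smallest admissible rule. Locally gross direction preservation is the rule $v\cdot w\ge0$. For the condition of Talman and Yang, let $\rho_j(v)=1$ if $v_j=\max_hv_h>0$, let $\rho_j(v)=-1$ if $v_j<0$, and let $\rho_j(v)=0$ otherwise. Their condition is the *maximum component rule*
$$v\sim w\iff \rho_j(v)\rho_j(w)\ge0\text{ for all }j .$$
It is admissible and of finite type.

A simplicial complex is *flag* if every finite set of pairwise adjacent vertices is a simplex. We call two vertices *compatible* if they are equal or adjacent. The join of complexes is denoted by $*$.

**Definition 2.2.** The *complex* $X$ of an admissible rule is the flag complex on $\mathbb R^n\setminus\{0\}$ whose compatibility relation is $\sim$. It contains the boundary $S$ of the cross-polytope with vertices $\pm e(j)$. The *index* of the rule is the order of the class of $S$ in $\pi_{n-1}(X)$.

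**Example 1.** Let $\lambda(v)=\rho_j(v)e(j)$ for the least $j$ with $\rho_j(v)\neq0$. For direction preservation and for the maximum component rule, $\lambda$ is a simplicial retraction of $X$ onto $S$. For the rule $v\cdot w\ge0$, the linear map $X\to\mathbb R^n$ avoids the origin. Hence all three rules have index $\infty$.

Reductions between search problems are polynomial-time many-one reductions. An instance of $\mathrm{Imbalance}_k$, for $2\le k\le\infty$, consists of circuits listing the arcs at each vertex of a digraph on $\{1,\dots,M\}$. Degrees are bounded by a fixed, sufficiently large constant. The *imbalance* of a vertex is its out-degree minus its in-degree, and vertex 1 has imbalance 1. One must find another vertex whose imbalance is not divisible by $k$, where only $0$ is divisible by $\infty$. Put
$$\mathcal C_\infty=\mathrm{PPAD},\qquad \mathcal C_k=\bigcap_{p\mid k,\ p\text{ prime}}\mathrm{PPA}_p\quad(2\le k<\infty),$$
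where $\mathrm{PPA}_2=\mathrm{PPA}$. The problem $\mathrm{Imbalance}_k$ is $\mathcal C_k$-complete; see Hollender (2021) for finite $k$, and Goldberg and Hollender (2021) for $k=\infty$. The latter also show that $\mathrm{Imbalance}_\infty$ remains in PPAD when vertex 1 has an arbitrary nonzero imbalance.

## 3. A characterization of the valid rules

**Theorem 3.1.** *An admissible rule is valid if and only if its index is not 1. In that case a zero point exists even if the rule is imposed only on the edges of an integral triangulation.*

We use a setting that also covers other boundary conditions. Fix $b\ge1$. Integers $l_j=c_{j0}<\dots<c_{jb}=u_j$ cut each facet of $Co(D)$ into $b^{n-1}$ closed boxes $F_\nu$, called *panels*. Their nerve $S_b$ does not depend on the $c_{ji}$ and is homotopy equivalent to the $(n-1)$-sphere. For a simplex $\tau$ of $S_b$ let $F_\tau=\bigcap_{\nu\in\tau}F_\nu$, and put $F_\emptyset=Co(D)$. Each $F_\tau$ is a nonempty box.

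A *pattern* is a simplicial map $g$ from $S_b$ to a flag complex $X$. Its *order* is that of its class in $\pi_{n-1}(X)$. A *labeling* $t$ assigns to each point of $D$ a vertex of $X$ or the symbol $0$. A *fault* of $t$ is

- a point with label $0$; or
- a cell-connected pair with incompatible nonzero labels; or
- a point of $F_\nu$ whose nonzero label is incompatible with $g(\nu)$.

For $b=1$, identify the facets $x_j=u_j$ and $x_j=l_j$ with $e(j)$ and $-e(j)$. Then $S_1=S$, and its inclusion in the complex of an admissible rule is a pattern. Admissibility and (2.1) exclude faults of the third kind.

Given an integral triangulation of $Co(D)$, let $D^+$ be the union of the complexes $\tau*F_\tau$ over all $\tau\in S_b\cup\{\emptyset\}$. It contains $S_b$.

**Lemma 3.2.** *The complex $D^+$ is contractible. If $g$ has order different from 1, every labeling has a fault at a vertex or on an edge of the triangulation.*

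**Proof.** Start from $Co(D)$ and add the complexes $\tau*F_\tau$ in order of increasing $|\tau|$. Each is attached along $\partial\tau*F_\tau$. Both complexes are contractible, so the homotopy type does not change. A labeling without such a fault extends $g$ to a simplicial map $D^+\to X$, and then $g$ is null-homotopic. □

For the converse we discretize continuous maps. Let $\varphi$ map a compact subset of $\mathbb R^n$ continuously into a flag complex. Its image lies in a finite subcomplex, of dimension $d$ say. Define the *rounding* of $\varphi$ at $x$ to be a vertex with the largest barycentric coordinate in $\varphi(x)$, with ties broken by a fixed order. That coordinate is at least $1/(d+1)$. By uniform continuity it is still positive at all points within some fixed distance of $x$. Hence sufficiently close points have compatible roundings.

**Proof of Theorem 3.1.** If the index is not 1, apply Lemma 3.2 with $t=f$. If it is 1, the radial projection from the boundary of $[-1,1]^n$ to $S$ extends to a map $\varphi:[-1,1]^n\to X$. Its rounding on a fine grid obeys the rule and has no zero. On the facet $x_j=\pm1$ the rounding is a vertex of $S$ other than $\mp e(j)$, so (2.1) holds. □

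## 4. The complexity of finding a discrete zero point

Fix a rule of finite type. In its *zero point problem* we are given $l$ and $u$ in binary, and a circuit that returns the type of $f(x)$ or reports that $f(x)=0$. We must find a zero point, a violation of the rule, or a violation of (2.1).

**Theorem 4.1.** *The index $k$ of an admissible rule of finite type is computable from the table of its types. If $k\ne1$, the zero point problem is $\mathcal C_k$-complete. Hardness holds already for functions that obey the rule and satisfy (2.1).*

We derive this from a statement about patterns. In the *fault problem* of a fixed pattern, the input consists of the $c_{ji}$ in binary and a circuit for $t$. The output is a fault.

**Theorem 4.2.** *Let $g:S_b\to X$ be a pattern of order $k\ne1$ in a finite flag complex. Suppose that $X$ retracts onto a connected subcomplex $Y\supseteq g(S_b)$ such that $\pi_1(S_b)\to\pi_1(Y)$ is onto. Then the fault problem is $\mathcal C_k$-complete.*

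For $n\ge3$ the last hypothesis says that $Y$ is simply connected. We first show that admissibility provides such a retract.

**Lemma 4.3.** *Let $X$ be the complex of an admissible rule, restricted to a finite set of vectors containing all $\pm e(j)$. Then $X$ retracts onto a connected subcomplex $Y\supseteq S$ such that $\pi_1(S)\to\pi_1(Y)$ is onto.*

**Proof.** Call an edge $vw$ *opposite* if $v_jw_j<0$ for all $j$. In a triangle containing such an edge, a second edge is opposite exactly when the third vertex has the sign vector of $v$ or of $w$. The remaining edge is then not opposite.

Divide the opposite edges into the classes generated by lying in a common triangle. Call a class *free* if none of its edges lies in a triangle with only one opposite edge. Let $Y$ consist of the simplices having no edge in a free class.

In $Y$, every opposite edge is homotopic to a path of non-opposite edges: follow a sequence of triangles in its class to a triangle with only one opposite edge. For a vertex $v$, let $N(v)$ be the subcomplex of $S$ spanned by the vertices $e$ with $e\cdot v\ge0$. It is a cone because $v\ne0$, and all its vertices are compatible with $v$. If $vw$ is not opposite, then $N(v)$ and $N(w)$ share a vertex $e$, so $vw$ is homotopic to the path $v,e,w$. A path $e,v,e'$ with $e,e'\in N(v)$ is homotopic to a path in $N(v)$. These last homotopies use no opposite edges. Thus $Y$ is connected and every loop in it can be moved into $S$.

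For a free class $c$, let $X_c$ be the complex generated by the simplices with an edge in $c$. The vertices of these simplices lie in two opposite open orthants, and all their opposite edges belong to $c$. Hence $X_c\cap Y$ lies in two disjoint simplices of $Y$, one for each orthant. Its inclusion in $Y$ is therefore null-homotopic and extends over $X_c$. Different complexes $X_c$ meet only in $Y$, so these extensions form a retraction. □

**Lemma 4.4.** *Let $g$ be a pattern of order $k\neq1$. Then $\mathrm{Imbalance}_k$ reduces to its fault problem. In the labelings produced, all faults are points with label $0$, and each label on $F_\nu$ equals $g(\nu')$ for some $\nu'$ compatible with $\nu$.*

**Proof.** Cut the boundary of $Q=[0,4b]^n$ into panels at the multiples of 4. A partition of unity subordinate to small neighbourhoods of the panels gives a homotopy equivalence $\psi:\partial Q\to S_b$. On $F_\nu$ it involves only vertices compatible with $\nu$.

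For each $z\in\mathbb Z\cong\pi_{n-1}(S_b)$ fix a map $w_z:[0,1]^{n-1}\to S_b$ that represents $z$ and sends the boundary to a base point, with $w_0$ constant. We represent a flow across a unit face by placing the corresponding map $w_z$ on it. Signs are chosen so that the degree on the boundary of a unit cube is its net outflow.

Extend $\psi$ to $Q\setminus(1,3)^n$ so that on the boundary of $[1,3]^n$ it is constant, except on $\{1\}\times[1,2]^{n-1}$, where it represents one unit of inflow. This is possible for a suitable choice of generator, since the two boundary maps then have the same degree.

Now take a digraph on $\{1,\dots,M\}$. Stretch $Q$ by replacing the value 2 of each coordinate by the interval $[2,M]$, and pull $\psi$ back. The hole becomes $[1,M+1]^n$. Index its unit cubes by their lower corners.

For each arc $i\to j$, send a unit of flow through these cubes, straight from $(i,i,1,\dots,1)$ to $(j,i,1,\dots,1)$ and then straight to $(j,j,1,\dots,1)$. The flow across any face depends on the arcs at one vertex, so it is bounded and computable in polynomial time. Together with the unit of inflow, the net outflow of the cube $(i,i,1,\dots,1)$ is the imbalance of $i$ for $i\neq1$. All other cubes have net outflow zero.

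Place the corresponding maps on the faces and compose everything with $g$. The result extends over each cube whose net outflow is divisible by $k$. Fix one extension for each of the finitely many possible boundary maps. Call the remaining cubes *bad*.

Up to translation only finitely many maps on unit cubes and faces occur, independently of the digraph. Hence one fixed mesh suffices for rounding. Label the grid points interior to bad cubes by $0$ and all others by rounding. This labeling has the stated properties, and each bad cube identifies a solution. □

For membership we express the homotopy obstruction by polynomial equations. Let $\mathbb F=\mathbb Q$ if $k=\infty$. Otherwise let $\mathbb F=\mathbb F_p$ for any prime $p$ dividing $k$.

A *tower* is a finite list of equations
$$E_i:=\delta a_i-\kappa_i(a_1,\dots,a_{i-1})=0,\qquad i=1,\dots,r, \tag{4.1}$$
for $\mathbb F$-valued cochains $a_i$ of degrees $d_i\ge1$ on a complex with ordered vertices. The value of $\kappa_i$ on a $(d_i+1)$-simplex is a fixed polynomial in the values of $a_1,\dots,a_{i-1}$ on its faces. We require:

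**(T)** On a $(d_i+2)$-simplex, $\delta\kappa_i$ equals a linear combination of the values of $E_1,\dots,E_{i-1}$ on its faces, with coefficients that are fixed polynomials in the values of $a_1,\dots,a_{i-1}$.

Equality here means equality as functions over $\mathbb F$.

Let $X_\bullet$ be the simplicial set of all finite sequences of pairwise compatible vertices of $X$. It is naturally homotopy equivalent to $X$. A simplicial map from an ordered complex to $X$ induces a map to $X_\bullet$.

**Lemma 4.5.** *Under the hypotheses of Theorem 4.2 there are a tower and a solution $\alpha$ of it on $X_\bullet$ such that $g^*\alpha$ does not extend to a solution on the cone $CS_b$. If $\mathbb F=\mathbb Q$, it does not extend even with complex values.*

**Proof.** If $n=2$, then $\pi_1(Y)$ is cyclic of order $k$ and generated by $g$. So some class in $H^1(X;\mathbb F)$ is nonzero on $g$, and the single equation $\delta a_1=0$ suffices. Let $n\ge3$.

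*The case $\mathbb F=\mathbb F_p$.* The $p$-completion of the finite simply connected complex $Y$ is the limit of simply connected spaces $Y_s$ whose homotopy groups are finite $p$-groups, and
$$\pi_{n-1}(Y)\otimes\mathbb Z_p=\varprojlim\pi_{n-1}(Y_s),$$
where $\mathbb Z_p$ denotes the $p$-adic integers (Bousfield and Kan, 1972, Chapters I and VI). Since $p\mid k$, the class of $g$ survives in some $Y_s$, and hence in its Postnikov section $P$ through dimension $n-1$.

Refining the Postnikov tower, we obtain $P$ by finitely many principal fibrations with fibres $K(\mathbb F_p,d_i)$. In the standard simplicial model of such a tower, a $q$-simplex of $P$ is a solution of a system (4.1) on the standard $q$-simplex. Here $\kappa_i$ is a normalized cocycle on the preceding stage that classifies the $i$th fibration.

Every function on a finite-dimensional $\mathbb F_p$-space is a polynomial, so $\kappa_i$ extends to a polynomial. The function $\delta\kappa_i$ vanishes at the common zeros of the preceding $E_h$, and so lies in the ideal of functions they generate. This is (T). As $P$ is a Kan complex, the map $X\to Y\to P$ is represented by a simplicial map $X_\bullet\to P$, that is, by a solution $\alpha$. An extension over $CS_b$ would make $g$ null-homotopic in $P$.

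*The case $\mathbb F=\mathbb Q$.* For a connected simplicial set $Z$, let $\bar Z$ be obtained by collapsing its 1-skeleton to a point. Let $A(Z)$ be the cobar construction on the normalized rational chains of $\bar Z$. It is a differential graded algebra, freely generated by the nondegenerate simplices of dimension $d\ge2$, placed in degree $d-1$. We use three standard facts.

1. The homology of $A(Z)$ is naturally isomorphic to the rational homology of the loop space $\Omega\bar Z$ (Adams, 1956).
2. The Hurewicz map $\pi_{n-1}(\bar Z)\otimes\mathbb Q\to H_{n-2}(\Omega\bar Z;\mathbb Q)$ is injective (Milnor and Moore, 1965, Appendix).
3. Let $A=\mathbb Q\oplus I$ be an augmented differential graded algebra, with $I$ in positive degrees. By the definition of the cobar construction, maps $A(Z)\to A$ correspond to twisting cochains. These are the elements $a\in\prod_{d\geq2} C^d(Z;I_{d-1})$ with $E:=\nabla a+a\cup a=0$, where $\nabla$ is the total differential. The same holds over $\mathbb C$.

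Since $Y$ is simply connected, the retraction to $Y$ factors up to homotopy through $\bar X_\bullet$. So $g$ has infinite order in $\bar X_\bullet$ and defines a nonzero class in $H_{n-2}(A(X_\bullet))$. Let $A=\mathbb Q\oplus I$ be the quotient of $A(X_\bullet)$ by the elements of degree at least $n$ and their boundaries. It is finite-dimensional and has the same $H_{n-2}$.

Choose a homogeneous basis of $I$ adapted to the filtration $I\supseteq I^2\supseteq\cdots$. Order it by increasing filtration level and, within a level, by decreasing degree. Up to signs, the components of $E=0$ then have the form (4.1). The identity $\nabla E=E\cup a-a\cup E$ gives (T). Let $\alpha$ correspond to the quotient map $A(X_\bullet)\to A$.

A complex extension of $g^*\alpha$ would factor the map $A(S_b)\to A\otimes\mathbb C$ through $A(CS_b)$. The generator of $\pi_{n-1}(S_b)$ defines a class in $H_{n-2}(A(S_b))$. This class vanishes in $A(CS_b)$ and is nonzero in $A\otimes\mathbb C$, a contradiction. □

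We shall solve (4.1) on the cone over $D^+$, up to errors that can be charged to faults. The resulting sums have exponentially many terms, so we must be able to count them.

Call a family of finite subsets of $\mathbb Z^q$ *definable* if it is given by a fixed first-order formula in $+$ and $\le$, and the coordinates of its elements are bounded by a constant multiple of $1+\max|c_{ji}|$. The formula may have the $c_{ji}$ and further integers as parameters. The cardinality of such a set is a piecewise quasi-polynomial function of the parameters (Woods, 2015), and so is computable in polynomial time. Consequently we can compute the lexicographic rank of an element and, by binary search, the element of a given rank.

A matrix is *definable* if its entries are differences of cardinalities of two definable families, with the row and column as parameters. Sums and products of definable matrices indexed by simplices of $D^+$ are definable.

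From now on we use the K-triangulation. The vertices of $S_b$ come first in a fixed order, followed by the lattice points in lexicographic order.

**Lemma 4.6.** *The augmented chain complex of $D^+$ has a definable operator $h$ with $\partial h+h\partial=\mathrm{id}$.*

**Proof.** Consider a box $F$ with lower corner $w$, and put $r_s(x)_j=\min\{x_j,w_j+s\}$. Then $r_0$ is constant, and $r_s$ is the identity for $s=s^*:=\max_j(u_j-l_j)$. Set $h_F(\emptyset)=[w]$ and
$$h_F[x^0,\dots,x^q]=\sum_{s=0}^{s^*-1}\sum_{i=0}^q(-1)^i[r_sx^0,\dots,r_sx^i,r_{s+1}x^i,\dots,r_{s+1}x^q].$$
Each bracket is a simplex of the K-triangulation, or has a repeated vertex and counts as zero. The usual prism identity shows that $h_F$ is a contraction of the augmented complex of $F$. It is definable.

For a simplex $\tau\sigma$ of $D^+$, with $\sigma$ in $F_\tau$, put $h_0(\tau\sigma)=(-1)^{|\tau|}\tau\,h_{F_\tau}(\sigma)$. Then $\partial h_0+h_0\partial=\mathrm{id}+R$, where $R$ commutes with $\partial$ and lowers $|\tau|$. A fixed power of $R$ vanishes. So $h=h_0(\mathrm{id}-R+R^2-\cdots)$ is as required. □

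Regard the labeling $t$ as a variable. A *term* is a product of indicators $[t(x^1)=v^1]\cdots[t(x^q)=v^q]$, with $q$ bounded independently of the instance. It is *faulty* if the prescribed labels contain a fault.

An $\mathbb F$-valued function of $t$ is *tame* if it is a signed sum of terms divided by a fixed positive integer, where the index set, the signs and the terms are given definably. Over $\mathbb F_p$ the denominator is 1. It is *null* if it has such a representation with only faulty terms. A cochain is tame or null if its values are, uniformly in the simplex.

Both properties are preserved by sums and by definable matrices. A fixed polynomial in tame functions is tame, and the product of a tame and a null function is null.

**Lemma 4.7.** *The constant function 1 is null.*

**Proof.** Give the vertices of $S_b$ the labels prescribed by $g$. On a simplex of $D^+$ whose labels span a simplex of $X$, let $a_i$ be the value of $\alpha_i$ on those labels. On other simplices let $a_i=0$. These cochains are tame. The value of $E_i$ on a simplex depends only on its labels and vanishes unless they contain a fault. So $E_i$ is null on $D^+$.

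Form the cone over $D^+$, with its apex $o$ placed first. We extend the $a_i$ successively to tame cochains on the cone for which $E_i$ is null. Suppose this has been done for $a_1,\dots,a_{i-1}$. Then $\kappa_i$ is tame on the cone, and $\delta\kappa_i$ is null by (T).

For a $d_i$-simplex $\gamma$ of $D^+$ put $z(\gamma)=a_i(\gamma)-\kappa_i(o\gamma)$. On any $(d_i+1)$-simplex $\gamma'$ of $D^+$,
$$\delta z(\gamma')=E_i(\gamma')+\delta\kappa_i(o\gamma'),$$
so $\delta z$ is null. For each $(d_i-1)$-simplex $\beta$ of $D^+$ define $a_i(o\beta)=z(h\beta)$. This is tame, and by Lemma 4.6
$$E_i(o\gamma)=z(\gamma)-z(h\partial\gamma)=z(\partial h\gamma)=\delta z(h\gamma),$$
which is null. This completes the induction.

Now restrict to the fixed finite complex $CS_b$. On $S_b$ the cochains equal $g^*\alpha$. By Lemma 4.5, the polynomials $E_i(o\gamma)$, for $\gamma$ in $S_b$, have no common zero in the unknowns $a_i(o\beta)$. Hence 1 is a combination of them with fixed polynomial coefficients. Over $\mathbb Q$ this is Hilbert's Nullstellensatz, and over $\mathbb F_p$ it holds in the ring of functions. Substituting the tame values constructed above proves the lemma. □

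**Proof of Theorem 4.2.** Hardness is Lemma 4.4. By Lemma 4.7 there is a definable family of faulty terms $T_\omega$ such that
$$\sum_\omega\pm T_\omega(t)=q\quad\text{in }\mathbb F,\text{ for every labeling }t. \tag{4.2}$$
Here $q$ is a fixed positive integer, and $q=1$ over $\mathbb F_p$.

Replace each indicator $[t(x)=0]$ by $1-\sum_{v\neq0}[t(x)=v]$ and multiply out. Delete repeated factors and contradictory products. Each summand of (4.2) becomes a signed sum of boundedly many *monomials*, by which we mean products of indicators of nonzero labels at distinct points. Call each occurrence of a monomial a *token* with *parent* $\omega$. Over $\mathbb F_p$, replace each negative token by $p-1$ positive ones.

Distinct monomials are linearly independent functions of $t$. By (4.2), the signed number of tokens of each nonempty monomial is therefore zero in $\mathbb F$. For the empty monomial it is $q$.

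Divide the tokens of each monomial into *blocks* according to their lexicographic ranks. Over $\mathbb Q$, pair the $i$th positive token with the $i$th negative token. Over $\mathbb F_p$, take consecutive groups of $p$. Exactly $q$ positive tokens of the empty monomial remain, and they form the *initial block*. The tokens form a definable family, so the block of a token is computable in polynomial time.

Given a labeling $t$, form a digraph on the blocks and parents. Each token whose monomial equals 1 at $t$ gives an arc between its block and its parent. The arc points towards the parent exactly when the token is positive. Subdivide the arcs to avoid parallel ones. Degrees are bounded, and the arcs at any vertex are computable in polynomial time.

The initial block has imbalance $q$. Every other block has imbalance zero in $\mathbb F$, because its tokens share one monomial. A parent $\omega$ has imbalance $\mp T_\omega(t)$ in $\mathbb F$. So any vertex of nonzero imbalance in $\mathbb F$, other than the initial block, is a parent with $T_\omega(t)=1$. It exhibits a fault.

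Thus the problem is in PPAD if $k=\infty$, and otherwise in $\mathrm{PPA}_p$ for every prime $p\mid k$. □

**Proof of Theorem 4.1.** Choose a representative of each type, including the vectors $\pm e(j)$. The complex of the rule retracts onto the finite complex spanned by them, so the order of $S$ there is $k$. Apply Lemma 4.3 and Theorem 4.2 with $b=1$. Every fault solves the zero point problem. Conversely, the labelings of Lemma 4.4 obey the rule and satisfy (2.1).

It remains to compute $k$, which is the order of $S$ in the explicitly constructed complex $Y$.- For $n=2$ it is the order of the cyclic group $H_1(Y;\mathbb Z)$.
- For $n\ge3$ the group $\pi_{n-1}(Y)$ is computable (Brown, 1957), and homotopy of maps from a finite complex into $Y$ is decidable (Filakovský and Vokřínek, 2020). So we test the multiples of $S$ up to the order of the torsion subgroup. If none is null-homotopic, then $k=\infty$. □

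## 5. Applications

Our first application gives new mean value theorems containing that of Talman and Yang. It shows that every case of Theorem 4.1 occurs, and that the index cannot be read off from homology.

**Theorem 5.1.** *By allowing finitely many additional pairs in the maximum component rule, one obtains admissible rules of finite type*

1. *of any prescribed finite index $k\ge2$, if $n\ge3+\log_2(6k+2)$;*
2. *of index 2, with $S$ null-homologous over $\mathbb Z$, if $n$ is sufficiently large.*

**Proof.** The chains of nonempty proper subsets of $\{1,\dots,d\}$ triangulate the $(d-2)$-sphere. Let $\varphi$ be a simplicial map to this sphere from a finite flag complex $L$. Let $K$ be the join of $L$ with an edge $v^+v^-$, and suppose that $K$ has at most $2^{n-d}$ vertices.

Represent these vertices by vectors in $\{-1,1\}^n$ whose last $n-d$ coordinates form distinct strings. Among the first $d$ coordinates, the positive ones are those in $\varphi(z)$ for $z\in L$, all of them for $v^+$, and none for $v^-$. No two of these vectors are related by the maximum component rule. Add to that rule the edges of $K$, and all pairs consisting of a vertex of $K$ and a vector $\pm e(j)$ with $j>d$.

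Fix the vertices of $K$ and map every other vector $v$ to $\lambda(v)$, as in Example 1. This is a simplicial retraction onto the subcomplex spanned by the vertices of $K$ and $S$. That subcomplex is $Z*S^{n-d-1}$, where $Z$ is spanned by the vertices of $K$ and of the cross-polytope sphere $S^{d-1}$ in the first $d$ coordinates.

Let $K_0$ consist of the simplices of $K$ not containing both $v^+$ and $v^-$. It is the suspension of $L$. The common neighbours in $S^{d-1}$ of a simplex of $K$ form a nonempty simplex if it lies in $K_0$, and there are none otherwise. So $Z=Z_0\cup K$, where $Z_0$ consists of the simplices not containing $v^+v^-$, and $Z_0\cap K=K_0$. As in Lemma 3.2, the inclusion $S^{d-1}\subseteq Z_0$ is a homotopy equivalence.

The linear map $Z_0\to\mathbb R^d$ given by the first $d$ coordinates avoids the origin and is the inclusion on $S^{d-1}$. It sends $K_0$ to the boundary of $[-1,1]^d$ by the suspension of $\varphi$. Since $K$ is contractible, $Z$ is equivalent to the suspension of the mapping cone of $\varphi$. Thus $Z*S^{n-d-1}$ is equivalent to its $(n-d+1)$-fold suspension, with $S$ corresponding to the suspended target sphere.

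For the first claim, take $d=3$ and let $\varphi$ wind a cycle of length $6k$ around the hexagon $k$ times. We obtain $S$ with an $n$-cell attached by a map of degree $k$.

For the second, take $d=6$ and let $\varphi$ be a simplicial approximation of the map $\mathbb{CP}^2\to S^4$ collapsing $\mathbb{CP}^1$. Its mapping cone is equivalent to $S^3$, and the inclusion of $S^4$ corresponds to the suspended Hopf map. So $S$ represents the generator of $\pi_{n-1}(S^{n-2})=\mathbb Z/2$, whereas $H_{n-1}(S^{n-2})=0$. □

For example, in dimension 8 there is a valid weakening of the maximum component rule whose zero point problem is $\mathrm{PPA}_3$-complete. Our reductions use the input circuits only as oracles, and $\mathrm{PPA}_3$ is not contained in PPA in the black-box model (see Göös et al., 2020). Hence this problem has no polynomial-time black-box reduction to following a path, directed or not.

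Our second application concerns systems with fewer equations than unknowns. Let $3\le m\le n$. Assign to each panel a signed unit vector $g(\nu)\in\mathbb R^m$, so that intersecting panels never receive opposite vectors. This is a pattern in the cross-polytope sphere $S^{m-1}$. By rounding, every element of $\pi_{n-1}(S^{m-1})$ arises in this way for large $b$.

**Theorem 5.2.** *Suppose that $g$ has order $k\ne1$. Let $f:D\to\mathbb R^m$ obey the maximum component rule in $\mathbb R^m$ and satisfy $g(\nu)\cdot f(x)\ge0$ on each $F_\nu$. Then $f$ has a zero point. For fixed $g$, finding a zero point or a violation of these hypotheses is $\mathcal C_k$-complete.*

**Proof.** Put $t=\lambda\circ f$, with $\lambda(0)=0$. Every fault of $t$ is a zero point or a violation, so Lemma 3.2 and Theorem 4.2 give existence and membership. The labelings of Lemma 4.4, read as functions into $\mathbb R^m$, satisfy the hypotheses. □

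The Hopf class in $\pi_3(S^2)$ therefore gives a PPAD-complete problem with three equations in four unknowns, although its boundary map has no degree. Its suspension gives a PPA-complete problem. A generator of $\pi_6(S^3)=\mathbb Z/12$ gives a problem complete for $\mathrm{PPA}\cap\mathrm{PPA}_3$.

Our last application shows that the classification depends on admissibility.

**Theorem 5.3.** *For each $n\ge3$ it is undecidable whether a rule, given by a finite list of all its related pairs of distinct vectors, is valid.*

**Proof.** It is undecidable whether a closed edge path $y_1,\dots,y_6$ in a finite flag complex $L$ is contractible. This follows from the unsolvability of the word problem (Rotman, 1995, Chapter 12): make the given word a generator, triangulate the presentation complex with three edges on that generator, and subdivide barycentrically.

Enlarge $L$ to a flag complex $L'$ by adding vertices $z_1,\dots,z_6$, where $z_i$ is adjacent to $z_{i\pm1}$, $y_i$ and $y_{i+1}$, with indices modulo 6. The map $z_i\mapsto y_i$ retracts $L'$ onto $L$.

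First let $n=3$. Represent the $z_i$ by the six nonconstant vectors of $\{-1,1\}^3$, in cyclic order. Represent the $r$th vertex of $L$ by both $(r,r,r)$ and $-(r,r,r)$. Relate two of these vectors when they represent compatible vertices. Every other vector is related only to itself.

Suppose that $f$ obeys this rule, satisfies (2.1) and has no zero. It is not constant, so it takes only the listed values and defines a simplicial map from the triangulated box to $L'$. Consider the six edges of the box that meet neither $l$ nor $u$. By (2.1), their endpoints carry $z_1,\dots,z_6$, and each edge carries only the two values at its endpoints. So the cycle of the $z_i$ is contractible, and hence so is the given path.

Conversely, suppose that the path is contractible. Project $[-1,1]^3$ along $(1,1,1)$ onto a hexagon with corners $z_i$, and place $y_i$ halfway between the centre and $z_i$. Map the outer ring to $L'$ by the triangles $z_iy_iy_{i+1}$ and $z_iz_{i+1}y_{i+1}$. Map the inner hexagon into $L$ by a contraction, and round on a fine grid.

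The label $z_i$ occurs only strictly between the rays through $z_{i-1}$ and $z_{i+1}$. This sector misses the projections of the facets not containing $z_i$. For a label in $L$, choose the positive representative on the three upper facets and the negative one elsewhere. Points lying on both an upper and a lower facet carry only labels $z_i$. The resulting function obeys the rule, satisfies (2.1) and has no zero.

For $n>3$, append every string in $\{-1,1\}^{n-3}$ to each listed vector, and let the rule ignore it. A counterexample restricts to a three-dimensional face. Conversely, a three-dimensional counterexample extends by taking $x_j\in\{0,1\}$ and $f_j(x)=2x_j-1$ for $j>3$. □

## 6. Concluding remarks

For pairwise weakenings of direction preservation, the order of one homotopy class decides whether a discrete mean value theorem holds. For rules of finite type it also determines the complexity of finding a zero point.

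Talman and Yang (2009) asked whether other simplicial algorithms can replace the $2n$-ray algorithm in their theorem. We have addressed the reach of path following as a whole rather than those particular algorithms. When the index is infinite, our paths move through bounded tuples of lattice points that may lie far apart. It would be useful to know when a pivoting procedure on a single simplex suffices. We also do not know the least dimension in which a finite index greater than 1 occurs.
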